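# Soft Mode and the Threshold for Perfect Learning in Over-realizable Erf Soft Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently wide student network has more weights than there are examples, so parameter counting cannot tell whether the data ever force it to find its teacher. We settle this question for the soft committee machine with error-function units and rescaled output, for Gaussian inputs in dimension $N$ and a noiseless teacher with $M\le N/2$ orthonormal weight vectors. With high probability, $CMN^2$ examples force every student with zero training error to be an exact copy of the teacher, at any width and without any penalty on the weights. In contrast, $cMN^2$ examples do not suffice at any width $ZM$ with integer $Z\ge N$. Here $c$ and $C$ are absolute constants. For $MN\le p\le MN^2/\log^{10}N$ examples, the largest generalization error of an interpolating student of unrestricted width is $MN/p$ up to logarithms. The excess factor $N$ over the number of teacher weights comes from a soft mode that turns interpolation into an ellipsoid fitting problem.

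---

The practical success of neural networks [1] has renewed interest in models for which learning can be analyzed exactly. A standard framework is the student-teacher scenario of statistical mechanics [2], and the soft committee machine is its basic example with a hidden layer [3,4]. One of the central quantities is the number of examples after which a student that fits the data must agree with the teacher.

This quantity is poorly understood for over-parametrized networks, although they often generalize well [5]. Norm-based bounds on the generalization error are independent of the width, but never reach zero [6,7]. In an analytic model with $r$ parameters, $2r+1$ generic examples determine the function [8], but this number diverges with the width. Width-independent recovery is known for quadratic activations, where the space of functions is finite-dimensional [9], and for ReLU networks with a sparsity-inducing penalty [10,11]. In particular, Akiyama and Suzuki [10] recover an orthogonal ReLU teacher from polynomially many examples in this way.

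Our starting point is the work of Richert, Worschech and Rosenow [12]. They rescaled the output of a soft committee machine that has more hidden units than its teacher, and observed that in on-line learning every student node then converges to a teacher node. The convergence is slow because of soft modes, in which nodes imitating the same teacher node move apart. Here we ask how many examples make this replication *necessary*, whatever the algorithm and the width. For the model of Ref. [12] with $M\le N/2$, we prove that the answer has order $MN^2$. To our knowledge, no sharp width-independent recovery threshold was previously known for a sigmoidal network without a penalty.

We use independent inputs $\xi^1,\dots,\xi^p\sim\mathcal N(0,I_N)$ and the activation $g(x)=\mathrm{erf}(x/\sqrt2)$. The teacher vectors $B_1,\dots,B_M$ are orthonormal, with $1\le M\le N/2$, and we take them to be the first coordinate vectors. With $z_m=B_m\cdot\xi$, the outputs of the teacher and of a student of width $K$ are [12]
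$$
\zeta(\xi)=\frac1{\sqrt M}\sum_{m=1}^M g(z_m),\qquad 
\sigma(\xi)=\frac{\sqrt M}{K}\sum_{i=1}^K g(J_i\cdot\xi)=\sqrt M\int g(J\cdot\xi)\,d\nu(J). \tag{1}
$$
Here $\nu$ is the empirical distribution of the student vectors. We admit any probability measure $\nu$ as a student, which includes infinite width. The generalization and training errors are
$$
\epsilon_g=\tfrac12\big\langle(\sigma-\zeta)^2\big\rangle,\qquad \epsilon_t=\frac1{2p}\sum_\mu\big[\sigma(\xi^\mu)-\zeta(\xi^\mu)\big]^2 .
$$
A student *interpolates* if $\epsilon_t=0$. It is a *copy* of the teacher if $\nu=\nu_*:=M^{-1}\sum_m\delta_{B_m}$. At finite width this means that exactly $K/M$ student vectors equal each teacher vector. We measure misalignment by
$$
D=\int d(J)^2\,d\nu(J),\qquad d(J)=\min\{1,\min_m|J-B_m|\}.
$$

Throughout, $\ell=\log N$, the letters $c,C$ denote positive absolute constants, and $N$ is large. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the stated ranges of $M$ and $p$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm.

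**Theorem 1 (threshold).**

*(a) If $p\ge CMN^2$, then w.h.p. every student satisfies $D\le C\sqrt{N\epsilon_t}$, and every interpolating student is a copy of the teacher.*

*(b) If $p\le cMN^2$, then w.h.p., for every integer $Z\ge N$, there is an interpolating student of width $K=ZM$ with $\epsilon_g>0$, none of whose vectors is a teacher vector.*

Thus the parameter count $KN$ gives the correct order at $K=MN$, and further widening does not increase this order. Below the threshold, the worst-case learning curve is a power law.

**Theorem 2 (learning curve).** *Let $\epsilon_{\max}$ be the supremum of $\epsilon_g$ over interpolating students of all finite widths. If $MN\le p\le MN^2/\ell^{10}$, then w.h.p.*
$$
c\,\ell^{-8}\,\frac{MN}{p}\le\epsilon_{\max}\le C\,\ell^{3}\,\frac{MN}{p}.
$$
*At every sufficiently large width divisible by $M$, the lower bound is met by a student whose vectors are all at distance at least $0.4$ from all teacher vectors.*

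The soft mode responsible for these students lengthens the weight vectors. The proof of Theorem 1(a) also shows that forbidding this removes the factor $N$, up to logarithms.

**Theorem 3.** *If $p\ge MN\ell^7$, then w.h.p. every interpolating student with $\int|J|^2d\nu\le1$ is a copy of the teacher.*

We first describe the mechanism. For a standard Gaussian variable $Y$,
$$
\langle g(a+sY)\rangle=g\big(a/\sqrt{1+s^2}\big). \tag{2}
$$
A Gaussian cloud of student vectors with mean $\sqrt{1+s^2}\,B_m$ and covariance $s^2\Sigma$ therefore has average output
$$
g\left(z_m\sqrt{\frac{1+s^2}{1+s^2\,\xi^T\Sigma\xi}}\right). \tag{3}
$$
On the ellipsoid $\xi^T\Sigma\xi=1$, spreading the cloud is exactly compensated by lengthening its mean. If one centered ellipsoid passes through all inputs, the soft mode costs no training error at any amplitude $s$. For Gaussian points, such an ellipsoid exists up to $p\sim N^2/4$, as conjectured in Ref. [13] and recently proved [14]. Our proofs do not use that result. We must show that $M$ cooperating clouds can fit order $M$ times as many examples, and that no other arrangement of nodes does better by more than a constant factor.

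We begin with Theorems 1(a) and 3. The strategy is to construct a dual certificate [15], here a linear combination of the functions $J\mapsto g(J\cdot\xi^\mu)$ that singles out the teacher vectors. We first construct it for infinitely many examples. Write
$$
\phi_h(J)=\langle h(\xi)g(J\cdot\xi)\rangle,\qquad \|h\|_2^2=\langle h^2\rangle,\qquad v=\frac{\sqrt2\,J}{\sqrt{1+|J|^2}} .
$$
The map $J\mapsto v$ has image $|v|^2<2$ and fixes each $B_m$. By Eq. (2),
$$
\big\langle e^{t\cdot\xi-|t|^2/2}g(J\cdot\xi)\big\rangle=g(t\cdot v/\sqrt2).
$$
Expanding in $t$ shows that $h\mapsto\phi_h$ sends the Hermite polynomial with multi-index $\beta$ to $2^{-|\beta|/2}g^{(|\beta|)}(0)\,v^\beta$. All odd derivatives of $g$ at zero are nonzero. Hence every odd polynomial $P(v)$ of degree at most seven equals $\phi_h$ for a polynomial $h$ of the same degree. This $h$ is linear in $P$, and $\|h\|_2\le C|P|$, where $|P|$ is the Euclidean norm of the coefficient vector.

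Let $\|\phi\|_{C^2}=\sup_J\max\{|\phi|,|\nabla\phi|,\|\nabla^2\phi\|\}$, with derivatives taken in $J$. The *jet* of $\phi$ is the list $a=(a_m)_{m\le M}$ with $a_m=(\phi(B_m),\nabla\phi(B_m))$. We give jets the norm $\|a\|=\max_m|a_m|$.

**Lemma 1.** *(i) The polynomials*
$$
P_0=\tfrac12\sum_{m\le M}(3v_m^3-v_m^5),\qquad P_1=(2-|v|^2)P_0
$$
*equal $1$ at each $B_m$, have $|P_0|\le C\sqrt M$ and $|P_1|\le C\sqrt{MN}$, and satisfy*
$$
1-P_1\ge c\,d(J)^2,\qquad \tfrac12(1+|J|^2)-P_0\ge c\,d(J)^2 . \tag{4}
$$
*(ii) For each jet $a$ there is a polynomial $h_a$ of degree at most five, linear in $a$, such that $\phi_{h_a}$ has jet $a$, $\|\phi_{h_a}\|_{C^2}\le C\|a\|$ and $\|h_a\|_2\le C\sqrt M\|a\|$.*

*Proof.* (i) The two polynomials have $O(M)$ and $O(MN)$ monomials, with bounded coefficients. Direct calculation gives
$$
1-P_1=(1-|v|^2)^2+(2-|v|^2)W,\qquad 
W=\sum_{j>M}v_j^2+\tfrac12\sum_{m\le M}v_m^2(v_m-1)^2(v_m+2).
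$$
We have $W\ge\frac1{16}\mathrm{dist}(v,\mathcal V)^2$, where $\mathcal V=\{0,1\}^M\times\{0\}$.

If $|1-|v|^2|\ge1/4$, the first inequality in (4) is immediate. Otherwise, every point of $\mathcal V$ other than the $B_m$ is at distance at least $1/4$ from $v$, since its norm is zero or at least $\sqrt2$. Also, the inverse map $J=v/\sqrt{2-|v|^2}$ is $C$-Lipschitz on $|v|^2\le5/4$. The first inequality follows. The left side of the second equals $(1-P_1)/(2-|v|^2)$.

(ii) Consider $P=\sum_m[s_mv_m^5+v_m^2\,(w_m\cdot v)]$. Only the $m$-th term contributes to the jet at $B_m$. Its value there is $s_m+w_{mm}$, and its $v$-gradient is $w_m+(5s_m+2w_{mm})B_m$. Moreover, $\partial v/\partial J=I-\frac12B_mB_m^T$ at $B_m$. These linear relations can be inverted with $|s_m|+|w_m|\le C|a_m|$, so $|P|\le C\sqrt M\|a\|$.

By Cauchy–Schwarz and $\sum_m v_m^2<2$, the polynomial $P$ and its first two derivatives in any unit direction are bounded by $C\|a\|$. The first two derivatives of $J\mapsto v$ are bounded as well. ∎

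The next lemma transfers these functions to a finite sample. Its leading term must be free of logarithms for Theorem 1 to be sharp.

**Lemma 2.** *Fix a polynomial $h$ of degree at most seven. For $q\ge N$ independent examples, let $\hat\phi_h(J)=q^{-1}\sum_\mu h(\xi^\mu)g(J\cdot\xi^\mu)$. With probability at least $1-N^{-4}$,*
$$
\frac1q\sum_\mu h(\xi^\mu)^2\le C\|h\|_2^2,\qquad
\|\hat\phi_h-\phi_h\|_{C^2}\le C\|h\|_2\left(\sqrt{\frac Nq}+\frac{N\log^5q}{q}\right).
$$

*Proof.* Normalize $\|h\|_2=1$. Each of $g,g',g''$ is a constant plus an integral of step functions against a finite signed measure. It therefore suffices to control the empirical means of the functions $F=h\,t_1t_2\mathbf 1_A$. Here $A$ is an affine half-space or $\mathbb R^N$. Each $t_i$ is either $1$ or $w\cdot\xi$, with $w$ in a fixed $1/4$-net of the unit sphere of size at most $9^N$.

By Gaussian hypercontractivity, these functions have bounded variance. Symmetrization in probability [18, Lemma 2.3.7] reduces the claim, up to constant factors, to a bound on $\sup_F|q^{-1}\sum_\mu\varepsilon_\mu F(\xi^\mu)|$ with independent random signs $\varepsilon_\mu$.

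Outside an event of probability $CN^{-5}$, the sample has two properties. First, hypercontractivity and Rosenthal's inequality give
$$
\max_\mu|h(\xi^\mu)|\le\log^4q,\qquad \sum_\mu h(\xi^\mu)^8\le Cq .
$$
This implies the first assertion of the lemma. Second, for all $N\le i\le q$, every matrix formed from $i$ of the inputs has norm at most $C\sqrt{i\log(eq/i)}$. This follows from the Gaussian matrix tail bound [19] and a union bound over subsets. In particular, for every unit $w$ and $i\ge N$, the $i$-th largest value of $|w\cdot\xi^\mu|$ is at most $C\sqrt{\log(eq/i)}$.

Fix such a sample and a pair $t_1,t_2$, and put $f_\mu=(ht_1t_2)(\xi^\mu)$. Remove the indices of the $N$ largest values of $|t_1|$ and of $|t_2|$. By Cauchy–Schwarz, their total contribution is at most $CN\log^5q$. On the remaining indices $\sum t_i^{16}\le Cq$, so Hölder's inequality gives $\sum f_\mu^4\le Cq$.

The remaining process $A\mapsto\sum\varepsilon_\mu f_\mu\mathbf 1_A(\xi^\mu)$ thus has sub-Gaussian increments of scale $C\sqrt q\,\tau^{1/4}$, where $\tau$ is the fraction of inputs in $A\triangle A'$. Half-spaces have VC dimension $N+1$, so they admit a $\tau$-cover of size $(C/\tau)^{CN}$ [18]. Dudley's inequality bounds the expected supremum by $C\sqrt{qN}$. Since $\sum f_\mu^2\le Cq$, the bounded differences inequality gives the same bound, with a larger constant, except with probability $e^{-6N}$. A union bound over the at most $e^{5N}$ pairs $t_1,t_2$ completes the proof. ∎

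*Proof of Theorems 1(a) and 3.* Take $P=P_1$ for Theorem 1(a) and $P=P_0$ for Theorem 3, and write $P=\phi_h$. Form $\hat\phi_h$ from the first half of the examples. By Lemmas 1 and 2, $\|\hat\phi_h-P\|_{C^2}\le\delta$. In the first case $\delta=C\sqrt{MN^2/p}+o(1)$, and in the second $\delta=o(1)$. Thus $\delta$ can be made smaller than any given absolute constant. Let $a_*$ be the jet of $P-\hat\phi_h$.

We cancel $a_*$ by the golfing scheme of Gross [16], which was adapted to continuous dictionaries in Ref. [17]. From the other half of the examples, form $k=\lceil4\ell\rceil$ batches of size $q=\lfloor p/2k\rfloor$. For $\lambda\in\mathbb R^p$, define
$$
\psi_\lambda(J)=\frac1p\sum_\mu\lambda_\mu g(J\cdot\xi^\mu),\qquad 
\|\lambda\|_\star=\|\psi_\lambda\|_{C^2}+\frac{|\lambda|}{\sqrt{pMk}} .
$$
Given a jet $a=a^0$, form $\hat\phi_{h_{a^{j-1}}}$ on batch $j$, and subtract its jet from $a^{j-1}$ to obtain $a^j$. Write the sum of these $k$ functions as $\psi_{\mathcal Sa}$, and put $\mathcal Ra=a^k$. The maps $\mathcal S$ and $\mathcal R$ are linear, and $\psi_{\mathcal Sa}$ has jet $a-\mathcal Ra$.

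In both theorems $q\ge cMN\ell^6$. If $a$ is independent of the batches, then $a^{j-1}$ is independent of batch $j$, and Lemmas 1(ii) and 2 give $\|a^j\|\le\|a^{j-1}\|/2$. Hence, with probability at least $1-kN^{-4}$,
$$
\|\mathcal Ra\|\le2^{-k}\|a\|,\qquad\|\mathcal Sa\|_\star\le C\|a\|. \tag{5}
$$
Apply (5) to $a_*$ and to the at most $N^2$ coordinate jets. By linearity, w.h.p. $\|\mathcal R\|\le N^22^{-k}\le1/2$, and $\|\mathcal Sa\|_\star\le CN^2\|a\|$ for all $a$. In particular, the coefficients $\mathcal S(1-\mathcal R)^{-1}a$ realize any prescribed jet $a$. For $a_*$, these coefficients equal
$$
\mathcal Sa_*+\mathcal S(1-\mathcal R)^{-1}\mathcal Ra_*,
$$
whose $\star$-norm is at most $C\delta$.

Adding this correction to $\hat\phi_h$ gives a function $\psi_\lambda$ with the same jet as $P$, with $\|\psi_\lambda-P\|_{C^2}\le C\delta$ and $|\lambda|\le C\sqrt{pMN}$. Taylor's formula yields $|\psi_\lambda-P|\le C\delta\,d(J)^2$. Consequently, every student satisfies
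$$
\frac1{p\sqrt M}\sum_\mu\lambda_\mu(\zeta-\sigma)(\xi^\mu)=\int(1-\psi_\lambda)\,d\nu\ \ge\int(1-P)\,d\nu-C\delta D. \tag{6}
$$
By (4), the right side is at least $cD$. For $P=P_0$ this uses $\int|J|^2d\nu\le1$. By Cauchy–Schwarz, the left side is at most $C\sqrt{N\epsilon_t}$.

If $\epsilon_t=0$, then $D=0$, so $\nu$ is supported on the teacher vectors. Moreover, $\int\psi_\lambda\,d(\nu-\nu_*)=0$ for every $\lambda$. Since all jets are realized, $\nu=\nu_*$. ∎

We now turn to the construction of students that interpolate without being copies. Let $X,Y\in\mathbb R^n$ be two disjoint groups of input coordinates orthogonal to the teacher. On these coordinates we use the covariance
$$
\Sigma(V)=\frac1{2n}\begin{pmatrix}I&V\\V^T&I\end{pmatrix},\qquad \xi^T\Sigma(V)\xi=1+\chi+r\,x^TVy, \tag{7}
$$
which is positive definite for $\|V\|<1$. Here
$$
x=\frac X{|X|},\qquad y=\frac Y{|Y|},\qquad r=\frac{|X||Y|}n,\qquad \chi=\frac{|X|^2+|Y|^2}{2n}-1 .
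$$
The directions $x,y$ are independent of $(r,\chi)$. Perturbing a sphere and exploiting this independence are ideas from ellipsoid fitting [20]. The new requirement is to control $M$ coupled matrices at once.

We use two matrix inequalities. In dimensions at most $N^4$, each holds with probability at least $1-N^{-10}$. For independent random unit vectors $a_\mu$, the matrix Chernoff bound [21] gives
$$
\Big\|\sum a_\mu a_\mu^T\Big\|\le C\Big\|\sum\langle a_\mu a_\mu^T\rangle\Big\|+C\ell . \tag{8}
$$
Next, let $G$ be a sum of independent centered random matrices of norm at most $R$. Put $s_1^2=\max\{\|\langle GG^T\rangle\|,\|\langle G^TG\rangle\|\}$, and let $s_2^2$ be the norm of the covariance matrix of the entries of $G$. The sharp concentration inequality of Brailovskaya and van Handel [22], simplified by Young's inequality, gives
$$
\|G\|\le Cs_1+C(s_2+R)\ell^2. \tag{9}
$$
For a centered Gaussian matrix, (9) holds with $R=0$ [23].

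**Lemma 3.** *Let $N/\ell^2\le n\le N$ and $p\le N^4$. Let $\omega_1,\dots,\omega_p\in\mathbb R^M$ be fixed unit vectors with $\|\sum\omega_\mu\omega_\mu^T\|\le\kappa n^2$, where $\kappa$ is at most a sufficiently small absolute constant. Let $x_\mu,y_\mu$ be independent uniform unit vectors in $\mathbb R^n$. Let $e_\mu$ be independent of these and of each other, with $\langle e_\mu^2\rangle\le\beta^2$ and $|e_\mu|\le b$.*

*Denote by $\Phi$ the matrix with columns $\omega_\mu\otimes x_\mu\otimes y_\mu$, and put $\Gamma=p/n^2+\ell$. With probability at least $1-N^{-5}$, the following hold.*

*(i) $\|\Phi^T\Phi-I\|\le1/2$, and $\sum_\mu(x_\mu^TUy_\mu)^2\le C\Gamma|U|^2$ for all $n\times n$ matrices $U$.*

*(ii) Put $\Psi=\Phi(\Phi^T\Phi)^{-1}$, regard $V=\Psi e$ as a list of matrices $V_1,\dots,V_M$, and let $t_{\mu m}=x_\mu^TV_my_\mu$. Then $\omega_\mu\cdot t_\mu=e_\mu$, and for all $\mu,m$,*
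$$
\|V_m\|\le C\beta\sqrt{\kappa n}+Cb\ell^2,\qquad |t_{\mu m}|\le Cb\sqrt\ell,\qquad |t_\mu|\le Cb\sqrt{\ell\Gamma}.
$$

*Proof.* (i) The second claim is (8) for the vectors $x_\mu\otimes y_\mu$. For $a_\mu=\omega_\mu\otimes y_\mu$, the same inequality gives
$$
\Big\|\sum a_\mu a_\mu^T\Big\|\le\Lambda:=C(\kappa n+\ell), \tag{10}
$$
and likewise with $x_\mu$ in place of $y_\mu$.

Condition on the $y_\mu$. Replace $x_\mu$ by $\tilde x_\mu\sim\mathcal N(0,I/n)$ with the same direction, and call the resulting matrix $\tilde\Phi$. All lengths $|\tilde x_\mu|$ lie in $[1/2,2]$ except with probability $Cpe^{-cn}$. The Gaussian matrix $\tilde\Phi$ has $s_1^2\le\max(1,\Lambda/n)$ and $s_2^2=1/n$, so $\|\tilde\Phi\|\le C$ by (9).

Build $\tilde\Phi'$ from independent copies of the $\tilde x_\mu$. Given $\tilde\Phi$, the matrix $G=\tilde\Phi^T\tilde\Phi'$ is Gaussian with independent columns. It has $s_2^2\le C/n$ and $\|\langle GG^T\rangle\|\le C\Lambda/n$. The matrix $\langle G^TG\rangle$ is diagonal, with entries
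$$
\frac1n\sum_\mu(a_\mu\cdot a_{\mu'})^2|\tilde x_\mu|^2\le C\Lambda/n .
$$
Thus $\|G\|\le C\sqrt\kappa+o(1)$, and deleting the diagonal at most doubles this bound. The decoupling inequality [24] states that the off-diagonal parts satisfy
$$
\Pr\big(\|(\tilde\Phi^T\tilde\Phi)_{\rm off}\|\ge t\big)\le C\Pr\big(C\|G_{\rm off}\|\ge t\big).
$$
Normalizing the columns proves (i).

(ii) The identity $\omega_\mu\cdot t_\mu=e_\mu$ is $\Phi^TV=e$. Flipping the sign of $x_\mu$ preserves its law and flips only the $\mu$-th column of $\Psi$. In proving the bounds, we may therefore assume that the $e_\mu$ are symmetric. We may also assume $\beta\le b$.

Condition on all directions. By (i), $\|\Psi\|^2\le2$ and $\Psi\Psi^T\preceq4\Phi\Phi^T$. Apply (9) to $V_m=\sum_\mu e_\mu\Psi_{\mu m}$, where $\Psi_{\mu m}$ is the $m$-th matrix in column $\mu$. Here $R,s_2\le\sqrt2\,b$. For a unit vector $u$, (10) gives
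$$
\sum_\mu|\Psi_{\mu m}^Tu|^2\le4\sum_\mu\omega_{\mu m}^2(u\cdot x_\mu)^2\le4\Lambda,
$$
and the same bound holds without the transpose. Hence $s_1^2\le4\beta^2\Lambda$, which proves the bound on $\|V_m\|$.

Finally, $t_{\mu m}=e\cdot f_{\mu m}$, where $f_{\mu m}=\Psi^T(\mathbf 1_m\otimes x_\mu\otimes y_\mu)$ and $\mathbf 1_m$ is a coordinate vector. Hoeffding's inequality gives $|t_{\mu m}|\le Cb\sqrt\ell\,|f_{\mu m}|$ for all $\mu,m$. We have $|f_{\mu m}|^2\le2$, and by (i),
$$
\sum_m|f_{\mu m}|^2\le4\sum_{\mu'}(x_\mu\cdot x_{\mu'})^2(y_\mu\cdot y_{\mu'})^2\le C\Gamma. \qquad∎
$$

In both applications, $\omega$ records the sensitivities of the teacher nodes to a change of length:
$$
\omega_m=\frac{z_mg'(z_m)}{\gamma},\qquad\gamma^2=\sum_mz_m^2g'(z_m)^2,\qquad\Omega=\sum_m\omega_m .
$$
Given their moduli, the $\omega_m$ have independent uniform signs. It follows that $\langle\omega\omega^T\rangle=I/M$, $\langle\Omega^2\rangle=1$ and $\Pr(|\Omega|>t)\le2e^{-t^2/2}$. Khintchine's inequality also gives $\langle\Omega^2\omega\omega^T\rangle\preceq3I/M$.

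*Proof of Theorem 1(b).* Adding examples only makes interpolation harder, so take $p=\lfloor cMN^2\rfloor$. Let $n=\lfloor N/4\rfloor$. To teacher node $m$, assign the $Z$ vectors
$$
J_{mi}=\sqrt{1+s^2}\,B_m+s\,w_{mi}.
$$
The $w_{mi}$ are $\pm\sqrt{Z/2}$ times the $2n$ columns of $\Sigma(V_m)^{1/2}$, together with $Z-4n$ zero vectors. Their distribution is symmetric, with covariance $\Sigma(V_m)$. Since $g''(z)=-zg'(z)$, Eq. (7) gives
$$
\sqrt M(\sigma-\zeta)=-\frac{s^2\gamma}2\Big[\Omega\chi+r\sum_m\omega_m\,x^TV_my\Big]+O(s^4). \tag{11}
$$
We claim that w.h.p. the bracket vanishes on all examples for some $V$ with $\max_m\|V_m\|\le1/2$, and that this linear system has full row rank.

The obstacle is that the $\Omega_\mu$ are unbounded and depend on the $\omega_\mu$. We remove it by embedding the system in a larger one. Draw $4p$ triples $(\omega,X,Y)$ independently, with the law of $\omega$ reweighted by the density $(1+\Omega^2)/2$. Keep each triple with probability $1/(1+\Omega^2)$, and let $I_\mu$ indicate that it is kept. The overall acceptance probability is $1/2$, and kept triples have the original law. The true sample can thus be coupled to coincide w.h.p. with the first $p$ kept triples.

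For all $4p$ triples, prescribe
$$
e_\mu=-I_\mu\Omega_\mu\chi_\mu/r_\mu .
$$
Conditionally on the $\omega_\mu$, we now have the uniform bound
$$
\langle e_\mu^2\rangle=\frac{\Omega_\mu^2}{1+\Omega_\mu^2}\langle\chi^2/r^2\rangle\le\frac Cn .
$$
Truncating at $b=C\ell/\sqrt n$ changes no $e_\mu$ w.h.p. The reweighted law has $\langle\omega\omega^T\rangle\preceq2I/M$, so (8) permits $\kappa=Cp/(Mn^2)$. Lemma 3 yields a solution with $\|V_m\|\le C\sqrt\kappa+o(1)\le1/2$ when $c$ is small. Restricting to the true sample proves the claim, with full rank following from Lemma 3(i).

After division by $s^2$, the $p$ residuals (11) are smooth in $(s,V)$ near $s=0$. At $s=0$ they have a zero at which the derivative in $V$ is surjective. The implicit function theorem gives exactly interpolating students for all small $s\ne0$.

All their vectors have length greater than one, so none is a teacher vector and $D>0$. Writing $P_1=\phi_h$, we obtain from (4) that $\langle h(\zeta-\sigma)\rangle\ge c\sqrt M D>0$. Hence $\epsilon_g>0$. ∎

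These students may lie very close to the teacher. To obtain the learning curve, we follow the soft mode to an amplitude of order one.

*Proof of Theorem 2.* The upper bound follows from Theorem 1 of Ref. [7]. For the squared loss, bounded by $L$, that theorem states that with probability $1-1/N$ every predictor with zero training error has risk at most
$$
C\big(\mathrm{Rad}_p^2\log^3p+L\ell/p\big),
$$
where $\mathrm{Rad}_p$ is the worst-case Rademacher complexity of the class. Here $L=2M$. Since $\sigma/\sqrt M$ is an average of half-space classifiers, $\mathrm{Rad}_p\le C\sqrt{MN/p}$.

For the lower bound, set
$$
k=\lceil4\ell\rceil,\qquad n=\lfloor N/4k\rfloor,\qquad\theta=\ell^{-4}\sqrt{MN/p},\qquad\rho^2=2-\theta .
$$
With $\Gamma$ as in Lemma 3, the range of $p$ and the bound $M\le N/2$ imply
$$
\ell/\sqrt N\le\theta\le\ell^{-4},\qquad\theta\sqrt\Gamma\le C\ell^{-3}. \tag{12}
$$
Choose $k$ disjoint blocks $(X^j,Y^j)$ of coordinates orthogonal to the teacher. Give mass $1/M$ to each cloud $\mathcal N(\rho B_m,\Sigma_m)$, where $\Sigma_m=k^{-1}\bigoplus_j\Sigma(V_m^j)$. By (2) and (7), its average output is $g(\rho z_m/\sqrt{\rho^2+T_m})$, with
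$$
T_m=\theta+\bar\chi+\frac1k\sum_j r^j\,(x^j)^TV_m^jy^j,\qquad\bar\chi=\frac1k\sum_j\chi^j .
$$

Every such student has $\epsilon_g\ge c\theta^2$. Indeed, given the coordinates orthogonal to the teacher, the errors of the $M$ clouds are independent and centered. Therefore
$$
\epsilon_g=\frac1{2M}\sum_m\Big\langle\big[g(z_m)-g\big(\rho z_m/\sqrt{\rho^2+T_m}\big)\big]^2\Big\rangle .
$$
Given the radii, the last term of $T_m$ is symmetric, so $\Pr(T_m\ge\theta)\ge\frac12\Pr(\bar\chi\ge0)\ge c$. On this event the average over $z_m$ is at least $c\theta^2$.

It remains to achieve interpolation. The normalized residual on an example is
$$
E(T)=\frac{2\rho^2}{\gamma}\sum_m\Big[g(z_m)-g\big(\rho z_m/\sqrt{\rho^2+T_m}\big)\Big],
$$
with derivatives
$$
\frac{\partial E}{\partial T_m}=\omega_m\Big(1+\frac{T_m}{\rho^2}\Big)^{-3/2}\exp\frac{z_m^2T_m}{2(\rho^2+T_m)} .
$$
W.h.p. all examples satisfy $z_m^2\le C\ell$, $1/2\le r^j\le2$ and $|\bar\chi|\le\theta$. Then
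$$
|\nabla E_\mu(T)-\omega_\mu|\le C\theta\ell^2\qquad\text{whenever }\max_m|T_m|\le C\theta\ell. \tag{13}
$$

Start with all $V^j=0$. Each term of $E_\mu$ is then odd in $z_m$ and bounded by $C\theta|\omega_{\mu m}|$. Hoeffding's inequality gives $\max_\mu|E_\mu|\le b_0:=C\theta\sqrt\ell$ w.h.p. By (8), we may take $\kappa=Cp/(Mn^2)=o(1)$. Condition on the $z_m$ and all radii, which leaves the directions independent and uniform.

We use the blocks $j=1,\dots,k-1$ in turn, each to halve the residuals. Suppose that before step $j$ they are bounded by $b_{j-1}=2^{1-j}b_0$. They do not depend on the directions in block $j$. We may therefore choose $V^j$ by Lemma 3, with $e_\mu=-kE_\mu/r_\mu^j$. The resulting increments obey
$$
\omega_\mu\cdot\Delta T_\mu=-E_\mu,\qquad|\Delta T_{\mu m}|\le Cb_{j-1}\sqrt\ell,\qquad|\Delta T_\mu|\le Cb_{j-1}\sqrt{\ell\Gamma}.
$$
Summing the middle bound over the steps keeps $T$ in the region of (13). By (12) and (13), the new residuals are at most
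$$
C\theta\ell^{5/2}\sqrt\Gamma\,b_{j-1}\le b_{j-1}/2 .
$$
The covariances remain positive, because
$$
\|V_m^j\|\le Ckb_0\big(\sqrt{p/(Mn)}+\ell^2\big)\le C\ell^{-1/2}.
$$
After these steps the residual vector has Euclidean norm at most $\sqrt p\,2^{1-k}b_0\le1/N$.

In the last block, for $u\in\mathbb R^p$ with $|u|\le3/N$, set $V^k=\Psi e$ with $e_\mu=ku_\mu/r_\mu^k$. By Lemma 3(i),
$$
\|V_m^k\|\le Ck|u|,\qquad\omega_\mu\cdot\Delta T_\mu=u_\mu,\qquad\sum_\mu|\Delta T_\mu|^2\le C\Gamma|u|^2 .
$$
The first bound shows that (13) still applies. The Jacobian of the residual vector $E(u)$ is therefore within $C\theta\ell^2\sqrt\Gamma\le1/2$ of the identity. Hence $u\mapsto u-E(u)$ maps the ball of radius $3/N$ into the ball of radius $5/(2N)$.

To pass to finite width, take points $\eta_1,\eta_2,\dots$ whose empirical distributions converge weakly to $\mathcal N(0,I_N)$. Use the student vectors $J_{mi}=\rho B_m+\Sigma_m(u)^{1/2}\eta_i$ for $i\le Z$. For each input, the output converges as $Z\to\infty$, uniformly on the compact ball of $u$. The residual vector $E^Z(u)$ thus converges uniformly, and by dominated convergence so does $\epsilon_g$.

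For all large $Z$, the continuous map $u\mapsto u-E^Z(u)$ sends the ball into itself. Brouwer's theorem gives a point with $E^Z(u)=0$. The corresponding student interpolates and has $\epsilon_g\ge c\theta^2$. Its vectors have length at least $\rho\ge1.4$, which proves the distance claim. ∎

In conclusion, for the rescaled erf soft committee machine with Gaussian inputs and a noiseless orthonormal teacher with $M\le N/2$, order $MN^2$ examples are necessary and sufficient to force interpolating students of all widths to replicate the teacher. The Gaussian smoothing identity lets a wide student trade spread for length, and the data detect this only through the small fluctuations of the input norm. Restricting the mean squared length of the student vectors to that of the teacher reduces the sufficient number to $MN$ up to logarithms. These results describe the set of all interpolating students, and do not say which of them a training algorithm selects. The sharp constant in the threshold, and the smallest width at which Theorem 2 holds, remain open.

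---

[1] Y. LeCun, Y. Bengio, and G. Hinton, Nature **521**, 436 (2015).

[2] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge University Press, 2001).

[3] D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).

[4] S. Goldt, M. Advani, A. Saxe, F. Krzakala, and L. Zdeborová, NeurIPS (2019).

[5] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, ICLR (2017).

[6] P. L. Bartlett, IEEE Trans. Inf. Theory **44**, 525 (1998).

[7] N. Srebro, K. Sridharan, and A. Tewari, NIPS (2010), arXiv:1009.3896.

[8] E. D. Sontag, J. Nonlinear Sci. **12**, 553 (2002).

[9] S. Sarao Mannelli, E. Vanden-Eijnden, and L. Zdeborová, NeurIPS (2020).

[10] S. Akiyama and T. Suzuki, ICML (2021), arXiv:2106.06251.

[11] Y. Wang, Y. Hua, E. Candès, and M. Pilanci, arXiv:2209.15265.

[12] F. Richert, R. Worschech, and B. Rosenow, arXiv:2104.14546.

[13] J. Saunderson, P. A. Parrilo, and A. S. Willsky, IEEE Conference on Decision and Control (2013).

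[14] T. Misiakiewicz and G. G. Wen, arXiv:2608.10184; S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu, arXiv:2608.12415; F. Koehler and Y. Sohn, arXiv:2608.27372.

[15] E. J. Candès and C. Fernandez-Granda, Commun. Pure Appl. Math. **67**, 906 (2014).

[16] D. Gross, IEEE Trans. Inf. Theory **57**, 1548 (2011).

[17] C. Poon, N. Keriven, and G. Peyré, arXiv:1802.08464.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes* (Springer, 1996).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[20] D. Kane and I. Diakonikolas, COLT (2023); A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, arXiv:2307.01181.

[21] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[22] T. Brailovskaya and R. van Handel, arXiv:2201.05142, Sec. 2.3.

[23] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023).

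[24] V. H. de la Peña and S. J. Montgomery-Smith, Ann. Probab. **23**, 806 (1995).
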